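\documentclass[prb,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ord}{\operatorname{ord}}

\begin{document}

\title{Superbosonization beyond diagonal matrices: The limits of contours and closed forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sedrakyan and Efetov proposed to evaluate superbosonized integrals with the bosonic eigenvalues on the whole real axis and the fermionic ones on the imaginary axis. We examine how far this goes for the mean density of states of Gaussian Hermitian matrices with $N$ sites and any number of orbitals. The proposal gives the exact density for decoupled sites. For every connected almost diagonal ensemble with $N\ge2$ it gives a wrong one, whatever combination of fermionic lines, circles and boundary terms is used. For a generic positive definite variance matrix, the $4^N$ basic product contours give linearly independent functions. Among their combinations, the density alone therefore singles out the contour of Littelmann, Sommers and Zirnbauer. We also bound the size of any exact answer. For generic variances the density obeys a linear differential equation with rational coefficients of minimal order $2^N-1$, and its shortest closed form has exactly $2^N-N-1$ quadratures. For band matrices with unit diagonal variance and variance $b^2$ elsewhere in the band, and all but finitely many $b$ at each size, the number of quadratures is linear in $N$ for nearest-neighbor coupling and exponential for every fixed larger bandwidth.
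\end{abstract}

\maketitle

\section{Introduction}

Superbosonization trades an integral over supervectors for an integral over one supermatrix per site. It involves no saddle-point approximation. It therefore reaches ensembles that the non-linear $\sigma$-model does not, such as the almost diagonal random matrices of Refs.~\onlinecite{YK,YO}. The transformation was suggested in Ref.~\onlinecite{EST}, and Littelmann, Sommers and Zirnbauer \cite{LSZ} proved it with a positive boson-boson block and a unitary fermion-fermion block. Their theorem needs at least as many orbitals per site as there are bosonic flavors. For fewer orbitals, representations of a different form were given in Refs.~\onlinecite{Bunder,KSG}.

Sedrakyan and Efetov \cite{SE} proposed to lift this restriction by changing the domain. They put the bosonic eigenvalues on the whole real axis and the fermionic ones on the imaginary axis, and they include an Efetov--Wegner boundary term. We call this the \emph{flat contour}. They state that it agrees with the contour of Ref.~\onlinecite{LSZ} wherever the latter applies, and they conjecture that it also works with time-reversal symmetry. Their tests concern diagonal matrices and the first correction in the off-diagonal variance $b^2$, where the answers are expressed by the error function. They argue that non-perturbative results can be obtained in the same way.

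This raises two questions. How much freedom is there in the contour? And how simple can a non-perturbative answer be? We study both for the mean density of states $\rho(E)$ in the unitary class, with $N$ sites, $n$ orbitals per site and variance matrix $A$. All results below hold for every $n\ge1$.

On the first question, the flat contour gives the exact density when $A$ is diagonal. Now let $N\ge2$ and let $A$ be connected and \emph{almost diagonal}, by which we mean unit diagonal entries and off-diagonal row sums below one. Then the flat contour gives a wrong density. No other combination of fermionic lines and circles, and no weighting of the boundary terms, can correct it (Theorem~\ref{t:nogo}). For generic positive definite $A$ there is no freedom at all: two different combinations of the $4^N$ basic contours never give the same function of $E$ (Theorem~\ref{t:unique}). The formula of Ref.~\onlinecite{SE} is thus not valid in the generality claimed.

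On the second question, $\rho$ has a closed form in nested integrals of Gaussians whenever the principal minors of $A$ are nonzero. For generic $A$ the least possible number of integrations is exactly $2^N-N-1$, and the least order of a linear differential equation with rational coefficients is exactly $2^N-1$ (Theorem~\ref{t:generic}). By contrast, the density of the Gaussian unitary ensemble is elementary and obeys a third-order equation at every size \cite{GT}. The growth does not require many independent parameters. For all but finitely many $b$, a band of half-width $W\ge2$ with constant off-diagonal variance $b^2$ needs at least $2^{\lfloor(N-6)/2W\rfloor}$ integrations when $N\ge6$, while $W=1$ needs at most $2N$ (Theorem~\ref{t:band}).

The earlier rigorous works \cite{LSZ,Bunder,KSG} show that particular contours suffice, and Refs.~\onlinecite{YK,YO} treat almost diagonal matrices order by order. We know of no earlier uniqueness theorem or lower bound of the present kind for these ensembles. Two of our tools are known. Gaussian integrals over orthants satisfy a system of rank $2^N$, written down by Koyama and Takemura \cite{KT} following Schl\"afli and Plackett. Iterated integrals are linearly independent under a criterion of Deneufch\^atel \emph{et al.} \cite{DDMS}. The general strategy is that of differential Galois theory \cite{vdPS}. The new step is to show that the single function produced by superbosonization retains the information in the whole system.

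Section~II reduces the superbosonized integral to iterated integrals. Section~III treats the contours, and Section~IV proves the lower bounds for closed forms. Three computations are placed in Appendices A, B and C.

\section{From supermatrices to iterated integrals}

\subsection{The ensemble and its contours}

Let $H$ be a Hermitian matrix with indices $(j,a)$, where $j\in[N]=\{1,\dots,N\}$ and $1\le a\le n$. Its entries are centered Gaussians, independent up to symmetry, real on the diagonal and circular complex off it, with
\[
\langle|H_{ja,kb}|^2\rangle=A_{jk}.
\]
Thus $A$ is symmetric with nonnegative entries, and we assume $A_{kk}>0$. We call $A$ connected if the graph of its nonzero off-diagonal entries is connected. The density is $\rho(E)=\langle\operatorname{Tr}\delta(E-H)\rangle$.

One $2\times2$ supermatrix $Q_k$ per site suffices for $\rho$. Let $x_k$ and $y_k$ be its bosonic and fermionic diagonal entries. Integrating out the Grassmann entries leaves the form
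\begin{gather}
\Omega=\det(n\delta_{jk}+A_{jk}x_jy_k)\,f(x)\,g(y)\prod_k\frac{x_k^{n-1}\,dx_k\,dy_k}{2\pi i\,y_k^{n+1}},\label{Omega}\\
f=\exp\Big(-\tfrac12x\cdot Ax+iE_1\sum_kx_k\Big),\qquad
g=\exp\Big(\tfrac12y\cdot Ay-iE_2\sum_ky_k\Big).\notag
\end{gather}
Let $h_\pm$ be the half-line from $0$ to $\pm\infty$. Let $l_+$ and $l_-$ be the imaginary axis, run upwards and shifted to the right and to the left of $0$ respectively. Then $\R=h_+-h_-$, and $l_+-l_-$ deforms to the unit circle $c$. Section~1.3 of Ref.~\onlinecite{LSZ} gives, after a rescaling of the variables,
\begin{equation}
\Big\langle\frac{\det(E_2-H)}{\det(E_1-H)}\Big\rangle=\int_{h_+^N\times c^N}\Omega,\qquad \operatorname{Im}E_1>0.\label{LSZ}
\end{equation}
By the symmetry $H\to-H$, the same holds for $\operatorname{Im}E_1<0$ with $h_-$ in place of $h_+$.

A \emph{contour} $\Gamma$ will mean a complex linear combination of the $4^N$ products in which each $x_k$ runs over $h_+$ or $h_-$ and each $y_k$ over $l_+$ or $l_-$. We put
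\[
G_\Gamma(E)=\frac{\partial}{\partial E_2}\int_\Gamma\Omega\,\Big|_{E_1=E_2=E}.
\]
The \emph{standard} contours $h_\pm^N\times c^N$ converge for every $A$. They give the averaged traces $G^R$ and $G^A$ of the retarded and advanced resolvents. When other contours are used we assume $A$ positive definite, which ensures convergence. The true density and the density of the flat contour are the entire functions
\begin{equation}
\rho=\frac{G^A-G^R}{2\pi i},\qquad
\rho_{\rm flat}=\frac{G_{\R^N\times l_-^N}-G_{\R^N\times l_+^N}}{2\pi i}.\label{rho}
\end{equation}
For real $E$ the two terms in each numerator are complex conjugates, by the reflection $(x,y)\to(-\bar x,-\bar y)$.

Reference~\onlinecite{SE} integrates over eigenvalues and fixes the boundary term so as to recover the integral over matrix entries. The latter is the integral used here. A boundary term at site $k$ evaluates the integrand at $Q_k=0$, which deletes that site and leaves the integral for a principal submatrix of $A$. Theorem~\ref{t:nogo} allows such terms with arbitrary weights.

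\subsection{A linear system indexed by sets of sites}

From now on all principal minors of $A$ are nonzero. For $S\subseteq[N]$ let $A_S$ be the principal submatrix, let $\mathbf 1$ be the all-ones vector, and define
\[
u^S=A_S^{-1}\mathbf 1,\qquad \lambda_S=\sum_{k\in S}u^S_k,\qquad \alpha_{S,k}=\lambda_S-\lambda_{S\setminus k}\quad(k\in S).
\]
Here $\lambda_\emptyset=0$ and $\det A_\emptyset=1$. We abbreviate $\lambda=\lambda_{[N]}$. Block inversion gives
\begin{equation}
u_k^S=\frac{\det A_{S\setminus k}}{\det A_S}\Big(1-\sum_{j\in S\setminus k}A_{kj}u_j^{S\setminus k}\Big),\qquad
\alpha_{S,k}=(u_k^S)^2\,\frac{\det A_S}{\det A_{S\setminus k}}.\label{schur}
\end{equation}
Let $\Lambda$ and $B$ be the $2^N\times2^N$ matrices, indexed by subsets, whose only entries are $\Lambda_{S,S}=\lambda_S$ and $B_{S,S\setminus k}=u_k^S$. The basis columns are denoted by $e_S$.

For a product $\gamma$ of half-lines and a product $\tilde\gamma$ of fermionic lines, define a column $\Psi$ and a row $\tilde\Psi$ by
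\[
\Psi_S=(-i)^{|S|}\int f\big|_{x_k=0,\;k\notin S}\ \prod_{k\in S}dx_k,\qquad
\tilde\Psi_S=i^{|S|}\det A_S\int g\prod_{k\notin S}\frac1{y_k}\prod_{k=1}^N\frac{dy_k}{2\pi i},
\]
with $E_1=E_2=E$. Extend these definitions linearly in $\gamma$ and $\tilde\gamma$.

\begin{lemma}\label{l:red}
These vectors satisfy
\begin{equation}
\Psi'=(B-E\Lambda)\Psi,\qquad \tilde\Psi'=-\tilde\Psi(B-E\Lambda).\label{sys}
\end{equation}
There is a matrix $P(E)$, independent of the contours, such that $G_{\gamma\times\tilde\gamma}=\tilde\Psi P\Psi$. It is polynomial in $E$ and rational in $A$, with products of principal minors as denominators. If $A$ is positive definite, the maps $\gamma\mapsto\Psi$ and $\tilde\gamma\mapsto\tilde\Psi$ are bijections onto the solution spaces of Eq.~\eqref{sys}.
\end{lemma}

The proof is in Appendix~A. We will need only two facts about $P$, both proved in Appendix~B. Write $p(E)=P_{\emptyset,[N]}(E)$.

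\begin{lemma}\label{l:P}
(a) Let $u=u^{[N]}$ and $\chi(s)=\det(s-\operatorname{diag}(u)A)$. Then
\[
p(E)=\chi'(1)\prod_k\frac{u_k^{n-1}}{(n-1)!}\;E^{(2n-1)N-1}+\text{lower powers of }E.
\]
(b) If $A$ is the identity matrix, then $\tr P=2^{N-1}NE$.
\end{lemma}

For $\tilde\gamma=c^N$, Cauchy's theorem gives $\tilde\Psi=e_\emptyset^T$. Let $\Psi^R$ and $\Psi^A$ be the columns for $h_+^N$ and $h_-^N$. Then
\begin{equation}
\rho=e_\emptyset^TPD,\qquad D=\frac{\Psi^A-\Psi^R}{2\pi i},\qquad D_\emptyset=0,\qquad D_{\{k\}}=\frac{e^{-E^2/2A_{kk}}}{\sqrt{2\pi A_{kk}}}.\label{D}
\end{equation}

\subsection{Letters and words}

A \emph{letter} is a nonzero real number, and a \emph{word} is a finite sequence of letters. Put $I_w=1$ for the empty word, and
\[
I_{\alpha w}(E)=\int_0^Ee^{\alpha s^2/2}I_w(s)\,ds.
\]
Let $K$ be the field generated over $\C(E)$ by the functions $e^{\alpha E^2/2}$, $\alpha\in\R$.

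\begin{lemma}\label{l:ind}
The functions $I_w$ are linearly independent over $K$.
\end{lemma}

\begin{proof}
Theorem~1 of Ref.~\onlinecite{DDMS} states that the iterated integrals of a family of functions in a differential field are linearly independent over that field if no nontrivial constant combination of the functions has a primitive in it. Suppose such a combination of the $e^{\alpha E^2/2}$, $\alpha\ne0$, had a primitive in $K$. The Gaussians are linearly independent over $\C(E)$. Hence for each real $s$ the map $e^{\alpha E^2/2}\mapsto e^{s\alpha}e^{\alpha E^2/2}$ extends to an automorphism of $K$ commuting with $d/dE$. Combining the images for several $s$ isolates a single Gaussian with a primitive in $K$. This contradicts Liouville's theorem that the error function is not elementary.
\end{proof}

We may therefore say that a $K$-combination of the $I_w$ \emph{contains} a word if its coefficient is nonzero. It contains a letter if one of its words does.

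Let $B_\alpha$ consist of the entries $B_{S,S\setminus k}$ with $\alpha_{S,k}=\alpha$. By Eq.~\eqref{schur}, $B=\sum_{\alpha\neq0}B_\alpha$. For $w=\alpha_1\cdots\alpha_m$ put $B_w=B_{\alpha_1}\cdots B_{\alpha_m}$, and let $\bar w$ be the reversed word. Picard iteration terminates and gives the fundamental matrix of Eq.~\eqref{sys} and its inverse:
\begin{equation}
\Phi=e^{-E^2\Lambda/2}\sum_wI_wB_w,\qquad
\Phi^{-1}=\sum_w(-1)^{|w|}I_wB_{\bar w}\;e^{E^2\Lambda/2}.\label{Phi}
\end{equation}
A \emph{chain} from $T$ to $S$ adds one site at a time. A step that produces the set $R$ by adding $k$ has letter $\alpha_{R,k}$ and weight $u_k^R$. The word of the chain lists its letters, last step first. Thus $(B_w)_{S,T}$ is the sum, over chains from $T$ to $S$ with word $w$, of the products of their weights.

Since $D=\Phi D(0)$ and $D_\emptyset=0$, the words in $D_S$ have length at most $|S|-1$. For $|w|=|S|-1$, the coefficient of $I_w$ in $D_S$ is
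\begin{equation}
e^{-\lambda_SE^2/2}\sum_k\frac{(B_w)_{S,\{k\}}}{\sqrt{2\pi A_{kk}}}.\label{top}
\end{equation}
A word of length $N-1$ can enter $\rho$ only through the term $pD_{[N]}$.

\section{Superbosonization: which contours are admissible}

\subsection{One site and two sites}

For one site there is an identity of contours,
\[
(h_--h_+)\times c=\R\times(l_--l_+),
\]
so $\rho_{\rm flat}=\rho$. For diagonal $A$ the integral factorizes over sites. Each factor equals one at $E_1=E_2$, on the standard contours and on the flat ones (Appendix~B). Hence $\rho_{\rm flat}=\rho$ for every diagonal $A$. This explains why the density of diagonal matrices comes out correctly in Ref.~\onlinecite{SE}.

Two coupled sites already separate the contours. Take $n=1$, $A_{11}=A_{22}=1$, $A_{12}=a\in(0,1)$ and $E=0$. The residue in $y$ gives
\[
G^R(0)=-i\int_{h_+^2}(x_1+x_2)f\,d^2x=-\frac{i\sqrt{2\pi}}{1+a}.
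\]
On the flat contour the $x$ integral replaces the determinant by $2\pi(1-ay_1y_2)/\sqrt{1-a^2}$. Integrating the double poles by parts, we get
\[
G_{\R^2\times l_+^2}(0)=\frac{-2\pi i}{\sqrt{1-a^2}}\int_{l_+^2}\Big(\frac1{y_1}+\frac1{y_2}\Big)g\,\frac{d^2y}{(2\pi i)^2}=-\frac{i\sqrt{2\pi}}{\sqrt{1-a^2}}.
\]
Therefore
\begin{equation}
\rho(0)=\frac{\sqrt{2/\pi}}{1+a},\qquad \rho_{\rm flat}(0)=\frac{\sqrt{2/\pi}}{\sqrt{1-a^2}}.\label{two}
\end{equation}
These differ at first order in the off-diagonal variance. The first-order test in Ref.~\onlinecite{SE} is expressed through the true one-site Green function, so it does not probe this difference.

\subsection{The real bosonic axis cannot be repaired}

Let $A$ be almost diagonal, that is, $A_{kk}=1$ and $\sum_{j\neq k}A_{kj}<1$ for all $k$. Then $A$ is positive definite. The vector $u^S$ is the fixed point of the contraction $u\mapsto\mathbf 1-(A_S-1)u$, which maps $[0,1]^S$ into $(0,1]^S$. So $0<u_k^S\le1$, and $u_k^S<1$ if $k$ has a neighbor in $S$. Since $\det A_S\le\det A_{S\setminus k}$, Eq.~\eqref{schur} gives
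\begin{equation}
\alpha_{\{k\},k}=1,\qquad 0<\alpha_{S,k}<1\quad\text{if $k$ has a neighbor in $S$}.\label{letters}
\end{equation}
If $A$ is also connected, then $A\operatorname{diag}(u^{[N]})$ is an irreducible stochastic matrix. Its eigenvalue $1$ is simple, so $\chi'(1)\neq0$ and $p\not\equiv0$.

\begin{theorem}\label{t:nogo}
Let $N\ge2$ and let $A$ be connected and almost diagonal. Consider all functions $G_\Gamma$, formed from $A$ or any of its principal submatrices, in which every bosonic variable runs over $\R$ and the fermionic contour is arbitrary. Then $\rho$ is not a linear combination of these functions and the constant $1$, even with coefficients in $K$. In particular $\rho_{\rm flat}\ne\rho$.
\end{theorem}

\begin{proof}
Let $\Phi_T$ and $P_T$ be the matrices belonging to the submatrix $A_T$. On $\R^T$ the column $\Psi$ is a constant multiple of $e^{-\lambda_TE^2/2}e_T$. The row $\tilde\Psi$ is a constant combination of the rows of $\Phi_T^{-1}$. So the functions in question are combinations of
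\[
\phi_{T,R}=e^{-\lambda_TE^2/2}\,(\Phi_T^{-1}P_T)_{R,T},\qquad R\subseteq T\subseteq[N],\quad T\neq\emptyset.
\]
By Eq.~\eqref{Phi}, the words in $\phi_{T,R}$ have length at most $|R|$. If $R\ne\emptyset$, those of length exactly $|R|$ come from chains starting at $\emptyset$, and therefore include the letter $1$.

Suppose $\rho$ is a $K$-combination of $1$ and the $\phi_{T,R}$. Only $\phi_{[N],[N]}$ can contain a word $w$ of length $N$, and its coefficient there is
\[
(-1)^Np\,e^{-\lambda E^2/2}(B_{\bar w})_{[N],\emptyset}.
\]
All weights are positive, so this is nonzero when $\bar w$ is the word of a chain from $\emptyset$ to $[N]$. But $\rho$ contains no word of length $N$. Hence $\phi_{[N],[N]}$ does not occur in the combination. It follows that every word of length $N-1$ in $\rho$ includes the letter $1$.

Now take a chain of connected sets from a single site to $[N]$. Its word has length $N-1$, and by Eq.~\eqref{letters} all its letters are less than $1$. By Eq.~\eqref{top}, the positivity of the weights and $p\not\equiv0$, the density contains this word. This is a contradiction.
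\end{proof}

\subsection{Uniqueness of the contour}

Call $A$ \emph{generic} if its principal minors are nonzero and the following hold:
\begin{enumerate}
\item[(i)] the numbers $\alpha_{S,k}$ are nonzero and pairwise distinct;
\item[(ii)] the numbers $\lambda_S$ are pairwise distinct;
\item[(iii)] neither $p$ nor $\tr P$ is the zero polynomial.
\end{enumerate}
These conditions exclude only a proper algebraic subset of the symmetric matrices. Indeed, up to terms of second order in the off-diagonal entries,
\[
\alpha_{S,k}=\frac1{A_{kk}}-2\sum_{j\in S\setminus k}\frac{A_{jk}}{A_{jj}A_{kk}},
\]
so the $\alpha_{S,k}$ are distinct nonzero rational functions of $A$. For diagonal $A$ we have $\lambda_S=\sum_{k\in S}1/A_{kk}$, which settles (ii). Finally, $p\not\equiv0$ for connected almost diagonal $A$, and $\tr P\not\equiv0$ at the identity by Lemma~\ref{l:P}(b).

\begin{theorem}\label{t:unique}
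Let $A$ be generic and positive definite. Then the linear map $\Gamma\mapsto G_\Gamma$ is injective on the $4^N$-dimensional space of contours. In particular, $G_\Gamma=G^R$ only for $\Gamma=h_+^N\times c^N$, and $G_\Gamma=\rho$ only for $\Gamma=(2\pi i)^{-1}(h_-^N-h_+^N)\times c^N$.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:red}, contours correspond bijectively to constant $2^N\times2^N$ matrices $C$, with $G_\Gamma=\tr(P\,\Phi C\Phi^{-1})$. The matrix $M=e^{E^2\Lambda/2}\Phi C\Phi^{-1}e^{-E^2\Lambda/2}$ satisfies $M'=\sum_\alpha e^{\alpha E^2/2}[B_\alpha,M]$ and $M(0)=C$. Hence
\[
M=\sum_wI_wC_w,\qquad C_{\alpha_1\cdots\alpha_m}=[B_{\alpha_1},[\dots,[B_{\alpha_m},C]\dots]].
\]
The sum is finite, since each commutator raises by one the difference between the sizes of the row and column indices.

Let $C\neq0$, and choose a longest word $w$ with $C_w\neq0$. Then $C_w$ commutes with every $B_\alpha$. By (i) this means that it commutes with every matrix $e_Se_{S\setminus k}^T$. That forces $e_S$ to be a right eigenvector and $e_{S\setminus k}^T$ a left eigenvector of $C_w$, with the same eigenvalue. So all diagonal entries of $C_w$ agree, and an off-diagonal entry can lie only in column $\emptyset$ and row $[N]$:
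\[
C_w=\kappa\cdot1+\kappa'\,e_{[N]}e_\emptyset^T,\qquad(\kappa,\kappa')\ne(0,0).
\]
The coefficient of $I_w$ in $G_\Gamma$ is then $\kappa\tr P+\kappa'p\,e^{-\lambda E^2/2}$. It is nonzero by (iii), since $\lambda\neq0$. Lemma~\ref{l:ind} gives $G_\Gamma\neq0$.
\end{proof}

\subsection{Time-reversal symmetry}

The conjectured extension to real symmetric matrices fails earlier, at least with the usual weight. In that class the one-point supermatrix carries the weight $\operatorname{Sdet}^{(n-1)/2}Q_k$ relative to the flat measure [Eq.~(4.7) of Ref.~\onlinecite{KSG}]. For $n=1$, the case that a new contour would have to reach, this weight is absent. The integral over the flat contour is then Gaussian. After normalization it equals $\exp[-\kappa\lambda(E_1^2-E_2^2)]$, with a real constant $\kappa$. The resulting Green function is real and linear in $E$, so the density vanishes identically, even for a $1\times1$ matrix.

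\section{Closed forms for the density of states: Lower bounds}

\subsection{General framework}

This section uses only the standard contours, so $A$ need not be positive definite. Let $\mathcal M$ be the $\C(E)$-span of $\rho$ and its derivatives. Its dimension $\ord\rho$ is the least order of a homogeneous linear differential equation with rational coefficients satisfied by $\rho$.

A \emph{closed form} for $\rho$ is a tower $\C(E)=L_0\subset\dots\subset L_r$ of fields of meromorphic functions on a disc, with $\rho\in L_r$ and $L_j=L_{j-1}(\theta_j)$. Each step must be algebraic, exponential ($\theta_j'/\theta_j\in L_{j-1}$), or a \emph{quadrature} ($\theta_j'\in L_{j-1}$). Let $\nu(\rho)$ be the least number of quadratures in a closed form. Algebraic operations and exponentials are thus free, a logarithm counts as a quadrature, and a repeated subexpression is counted once.

Equation~\eqref{sys} reads
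\[
\big(e^{\lambda_SE^2/2}D_S\big)'=e^{\lambda_SE^2/2}\sum_{k\in S}u_k^SD_{S\setminus k}.
\]
So each $D_S$ with $|S|\geq2$ costs one quadrature, and the $\C(E)$-span of the $D_S$ is closed under differentiation. By Eq.~\eqref{D},
\begin{equation}
\ord\rho\le2^N-1,\qquad\nu(\rho)\le2^N-N-1.\label{upper}
\end{equation}
For a lower bound we must exclude cancellations in the sum $\rho=e_\emptyset^TPD$. The next lemma does so using only one entry of $P$. Put $\eta_w=e_{[N]}^TB_w$.

\begin{lemma}\label{l:extract}
Suppose $p\not\equiv0$ and $\lambda_S\neq\lambda$ for all $S\neq[N]$. Then $\eta_wD\in\mathcal M$ for every word $w$.
\end{lemma}

\begin{proof}
Define polynomial rows by $r_0=e_\emptyset^TP$ and $r_{j+1}=r_j'+r_j(B-E\Lambda)$. Then $\rho^{(j)}=r_jD$ and $(r_0\Phi)^{(j)}=r_j\Phi$. Let $V$ be the space of constant columns $\xi$ with $r_0\Phi\xi\equiv0$. The entries of $r_0\Phi$ span a complex space of dimension $2^N-\dim V$. By the Wronskian criterion, the rows $r_j\Phi$ have this rank over the meromorphic functions. They annihilate $V$, so they span its whole annihilator.

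Let $\xi\in V$. By Lemma~\ref{l:ind}, for every word $w$,
\[
\sum_SP_{\emptyset,S}\,e^{-\lambda_SE^2/2}(B_w\xi)_S=0.
\]
Only $S=[N]$ has the exponent $\lambda$, and $p\not\equiv0$. Thus $\eta_w\xi=0$ for all $w$. The row $\eta_w$ is supported on sets $S$ with $\lambda_S=\mu$, where $\mu$ is $\lambda$ minus the sum of the letters of $w$. Hence
\begin{equation}
\eta_w\Phi=e^{-\mu E^2/2}\sum_vI_v\,\eta_{wv},\label{eta}
\end{equation}
and this row annihilates $V$. So $\eta_w$ is a combination of the $r_j$ with meromorphic coefficients. All these rows have rational entries, so the coefficients can be taken rational. Multiplying by $D$ proves the lemma.
\end{proof}

\begin{lemma}\label{l:count}
Suppose $\mathcal M$ has $m$ elements, ordered so that each contains a letter contained in none of the earlier ones. Then $\nu(\rho)\geq m$.
\end{lemma}

\begin{proof}
A product of iterated integrals is a sum over shuffles of their words. With Lemma~\ref{l:ind}, this makes the $K$-span of the $I_w$ an integral domain, graded by the number of occurrences of any fixed letter. An element containing that letter is transcendental over the part of degree zero, as one sees from the top degree. So the $m$ elements are algebraically independent over $K$.

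Let $\mathcal F\supset\mathcal M$ be the field generated over $K$ by the $I_w$ with $|w|\le N$ in the letters $\alpha_{S,k}$. It arises from $K$ by finitely many quadratures. Given a closed form, let $d_j$ be the transcendence degree of $\mathcal FL_j$ over $KL_j$. Since $L_r\supset\mathcal M$, we have $d_r\le d_0-m$. A step lowers $d_j$ by at most one. It does so only if $\theta_j$ is transcendental over $KL_{j-1}$ but algebraic over $\mathcal FL_{j-1}$.

This cannot happen at an algebraic step. For an exponential step we use the Kolchin--Ostrowski theorem \cite{Kolchin}. For meromorphic functions it says the following. If $L\supset\C$ is a differential field, $\theta'/\theta\in L$, $J'\in L$, and $\theta,J$ are algebraically dependent over $L$, then $J\in L$ or a nonzero integer power of $\theta$ lies in $L$. Thus a transcendental exponential stays transcendental after a quadrature. Applying this along the tower from $KL_{j-1}$ to $\mathcal FL_{j-1}$ rules out exponential steps. At least $m$ steps are therefore quadratures.
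\end{proof}

\subsection{Generic variances}

\begin{theorem}\label{t:generic}
For generic $A$, we have $\ord\rho=2^N-1$ and $\nu(\rho)=2^N-N-1$.
\end{theorem}

\begin{proof}
By (i), each nonzero $B_\alpha$ has a single nonzero entry. If $w$ is the word of a chain from $S$ to $[N]$, then $\eta_w$ is a nonzero multiple of $e_S^T$. Lemma~\ref{l:extract} puts every $D_S$ in $\mathcal M$.

By Eq.~\eqref{top}, $D_S$ contains the word of every chain from a single site to $S$. So for $S\ne\emptyset$ it equals $e^{-\lambda_SE^2/2}$ times a nonzero constant combination of the $I_v$. By (ii) and Lemma~\ref{l:ind}, these $2^N-1$ functions are linearly independent over $\C(E)$.

For $|S|\ge2$ the function $D_S$ contains the letter $\alpha_{S,k}$, which occurs in $D_T$ only if $T\supseteq S$. Order these $2^N-N-1$ functions by $|S|$ and apply Lemma~\ref{l:count}. Equation~\eqref{upper} gives the matching upper bounds.
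\end{proof}

\subsection{Almost diagonal and band matrices}

The ensembles of Refs.~\onlinecite{YK,SE} have equal diagonal variances and are not generic. Let $A=1+b^2F$, where $F$ is symmetric, nonnegative and connected, with zero diagonal. Let $\vartheta_S$ be the spectral radius of $F_S$, and regard $\lambda_S$ as a rational function of $t=b^2$. The \emph{band of half-width $W$} is the case in which $F_{jk}=1$ for $0<|j-k|\le W$ and $F_{jk}=0$ otherwise.

\begin{theorem}\label{t:band}
Fix $F$ and $n$. For all but finitely many $b>0$ the following hold.
\begin{enumerate}
\item[(a)] $\ord\rho$ is at least the number of distinct functions $\lambda_S(t)$ with $S\ne\emptyset$. Also, $\nu(\rho)$ is at least the number of distinct nonzero values of $\vartheta_S$.
\item[(b)] For the band with $W=1$, we have $N-1\le\nu(\rho)\le2N$, and $1+\ord\rho$ equals the number of partitions of the integer $N+1$.
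\item[(c)] For the band with $W\ge2$ and $N\ge6$, we have $\nu(\rho)\geq2^{\lfloor(N-6)/2W\rfloor}$.
\end{enumerate}
In (b) and (c), every transcendental $b$ works for all $N$ and $n$.
\end{theorem}

\begin{proof}
(a) For small $t>0$ the matrix $A$ is almost diagonal, so all weights are positive and the coefficient displayed in Lemma~\ref{l:P}(a) is nonzero. Discard the finitely many $t$ at which a principal minor or this coefficient vanishes. Discard also those at which two of the $\lambda_S$, or two of the $\alpha_{S,k}$, coincide without being equal as functions. Words can now be regarded as sequences of rational functions. For the word $w$ of a chain from a single site to $[N]$, the sum $\sum_k(B_w)_{[N],\{k\}}$ is a rational function that is positive for small $t$. Discard its zeros too. If $F$ has integer entries, all discarded values are algebraic.

Since $\lambda_S(0)=|S|$, Lemma~\ref{l:extract} applies. Given $S\neq\emptyset$, take a chain from a single site through $S$ to $[N]$. Let $v$ be the word of its part up to $S$, and $w$ the word of the rest. Then $\hat D_S=\eta_wD$ lies in $\mathcal M$. By Eq.~\eqref{eta}, it equals $e^{-\lambda_SE^2/2}$ times a constant combination of iterated integrals. It contains $v$, because
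\[
\eta_{wv}D(0)=(2\pi)^{-1/2}\sum_k(B_{wv})_{[N],\{k\}}\neq0.
\]
Functions $\hat D_S$ with distinct $\lambda_S$ are linearly independent over $\C(E)$. This proves the first bound.

Next,
\[
\lambda_S(t)=\sum_{m\geq0}(-t)^m\,\mathbf 1\cdot F_S^m\mathbf 1,\qquad \vartheta_S^m\le\mathbf 1\cdot F_S^m\mathbf 1\le|S|\,\vartheta_S^m,
\]
so this series has radius of convergence $1/\vartheta_S$. The function $\hat D_S$ is a combination of $D_T$ with $\lambda_T=\lambda_S$, and hence with $\vartheta_T=\vartheta_S$. All its letters therefore have radius of convergence at least $1/\vartheta_S$.

Every nonzero spectral radius is attained on a connected set $S$ with $|S|\ge2$. For such a set, $\vartheta_{S\setminus k}<\vartheta_S$ by the Perron--Frobenius theorem. So the first letter $\alpha_{S,k}$ of $v$ has radius exactly $1/\vartheta_S$. Choose one such set for each nonzero spectral radius, and order them by increasing $\vartheta_S$. Each $\hat D_S$ then contains a new letter, and Lemma~\ref{l:count} gives the second bound.

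(b) A set $S$ is a union of runs of consecutive sites. The functions $\Psi^{R}_S$ and $\Psi^A_S$ factorize over the runs, and $\lambda_S$ is a sum over the runs. A run of length $l$ has spectral radius $2\cos[\pi/(l+1)]$. These radii are distinct, so (a) gives $\nu\geq N-1$. By Eq.~\eqref{sys}, one quadrature for each run length and each of $\Psi^R$, $\Psi^A$ suffices. So $\nu\le2N$.

The functions $\lambda_S$ of runs of different lengths have different radii of convergence, and are thus linearly independent. Hence $\lambda_S$ determines the multiset of run lengths, which in turn determines $D_S$. By (a) and Eq.~\eqref{D}, $\ord\rho$ equals the number of such multisets with $S\neq\emptyset$. The missing sites cut $[N]$ into possibly empty runs of lengths $l_j$ with $\sum_j(l_j+1)=N+1$. This identifies the multisets, including the empty one, with the partitions of $N+1$.

(c) Appendix~C constructs $2^{\lfloor(N-6)/2W\rfloor}$ sets with distinct nonzero spectral radii. Now apply (a).
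\end{proof}

\section{Outlook}

The flat contour reproduces the density of diagonal matrices because, at a single site, its discontinuity is the same cycle as that of the standard contour. In a connected almost diagonal ensemble this coincidence is lost, and the bosonic half-line cannot be replaced by the full axis. For generic positive definite variances, the density alone fixes the contour. For generic variances, and for bands with $W\geq2$ outside finitely many values of $b$, the exact density needs exponentially many quadratures. A short formula in error functions, like those found at low order in $b^2$, is therefore impossible there.

These results have limits. They concern the one-point function and linear combinations of product contours. The lower bounds apply to exact expressions at finite $N$, and do not restrict numerical or asymptotic methods. Theorem~\ref{t:unique} does not cover ensembles with equal diagonal variances or with symmetries. A permutation of sites that preserves $A$, for example, produces different contours with the same $G_\Gamma$. It would be interesting to find all such relations for translation-invariant ensembles, and to carry out the same analysis for the product of a retarded and an advanced Green function.

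\appendix

\section{Reduction by integration by parts}

We prove Lemma~\ref{l:red}. On the face where $x_k=0$ for $k\notin S$, we have for $j\in S$
\begin{equation}
x_jf=iEu_j^Sf-\sum_{k\in S}(A_S^{-1})_{jk}\,\partial_kf.\label{A1}
\end{equation}
Moreover $\int_{h_\pm}\partial_kf\,dx_k=-f|_{x_k=0}$. Summing Eq.~\eqref{A1} over $j$ and integrating gives the first equation in \eqref{sys}. Multiplying Eq.~\eqref{A1} by a monomial and integrating by parts lowers the degree, and produces boundary terms on the faces $S\setminus k$. By induction, the integral of $f$ times any polynomial is a combination of the $\Psi_S$. The coefficients are polynomial in $E$ and independent of the contour.

Similarly, for $j\in S$,
\begin{equation}
y_jg=iEu_j^Sg+\sum_{k\in S}(A_S^{-1})_{jk}\Big(\partial_kg-\sum_{l\notin S}A_{kl}\,y_l\,g\Big).\label{A2}
\end{equation}
Fermionic contours produce no boundary terms. In the integral defining $\tilde\Psi_S$, we may therefore replace $\sum_ky_k$ by
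\[
iE\lambda_S+\sum_{l\notin S}\Big(1-\sum_{k\in S}A_{lk}u_k^S\Big)y_l.
\]
With Eq.~\eqref{schur} this gives $\tilde\Psi_S'=E\lambda_S\tilde\Psi_S-\sum_{l\notin S}u_l^{S\cup l}\tilde\Psi_{S\cup l}$, which is the second equation in \eqref{sys}.

Now consider $g$ times a Laurent monomial $\prod_k y_k^{m_k}$. If some $m_k\le-2$, integration by parts in $y_k$ lowers the total order of the poles. Once all $m_k\geq-1$, put $S=\{k:m_k\ge0\}$. If some $m_j>0$, apply Eq.~\eqref{A2} to one factor $y_j$ and integrate by parts. This lowers the sum of the positive exponents and creates no new pole. The process ends with a combination of the $\tilde\Psi_S$. Applying both reductions to each term of $\partial_{E_2}\Omega$ gives $P$. The only divisions by functions of $A$ are by principal minors.

Finally let $A$ be positive definite. Take the bosonic contour $\R$ at the sites of $T$ and $h_+$ elsewhere. Then $\Psi_S=0$ unless $S\supseteq T$, and $\Psi_T$ is a nonzero Gaussian integral. Take the fermionic contour $l_+$ at the sites of $T$ and $c$ elsewhere. Then $\tilde\Psi_S=0$ unless $S\subseteq T$, and $\tilde\Psi_T$ is a nonzero Gaussian integral. As $T$ varies, each family is triangular and consists of $2^N$ independent solutions. This proves the bijectivity, and also shows that $P$ is unique.

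\section{Calculation of $p$ and $\tr P$}

Both sides of Lemma~\ref{l:P}(a) are rational in $A$, so we may assume $A$ positive definite. On $\R^N\times c^N$ we have $G_\Gamma=(-i)^Np\int f\,d^Nx$. Let $R(x,E_2)$ be the polynomial that multiplies $f\,d^Nx$ after the residues in $y$ are taken. Then $(-i)^Np$ is the Gaussian average of $\partial_{E_2}R$ at $E_2=E$, where $x$ has mean $iEu$ and covariance $A^{-1}$.

The determinant in Eq.~\eqref{Omega} equals $\sum_Sn^{N-|S|}\det A_S\prod_{k\in S}x_ky_k$. The part of $R$ of highest total degree comes from the linear term in the exponent of $g$, and equals
\[
\det\big(\operatorname{diag}(x)A-iE_2\big)\prod_k\frac{(-iE_2x_k)^{n-1}}{(n-1)!}.
\]
The highest power of $E$ in the average is obtained by putting $x=iEu$. The determinant then becomes $(-iE)^N\chi(E_2/E)$. Since $\operatorname{diag}(u)Au=u$, we have $\chi(1)=0$. Differentiation at $E_2=E$ gives part (a).

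For part (b), start with $N=1$ and $A=1$. Put
\[
f_j=\int x^jf\,dx,\qquad g_j=\int y^{-j-1}g\,\frac{dy}{2\pi i},\qquad Z_n=\int\Omega=nf_{n-1}g_n+f_ng_{n-1}.
\]
Integration by parts gives $f_{n+1}=nf_{n-1}+iE_1f_n$ and $(n+1)g_{n+1}=g_{n-1}-iE_2g_n$ for $n\geq1$. Hence $Z_{n+1}=Z_n+i(E_1-E_2)f_ng_n$. The initial terms are
\[
f_0=i\Psi_{\{1\}},\quad f_1=\Psi_\emptyset-E_1\Psi_{\{1\}},\quad g_0=\tilde\Psi_\emptyset,\quad g_1=-i\big(\tilde\Psi_{\{1\}}+E_2\tilde\Psi_\emptyset\big).
\]
We obtain the Christoffel--Darboux identity
\begin{equation}
Z_n=\tilde\Psi(E_2)\Psi(E_1)+i(E_1-E_2)\sum_{j=0}^{n-1}f_jg_j.\label{CD}
\end{equation}
At equal energies $Z_n=\tilde\Psi\Psi$. On $h_\pm\times c$ this is $\tilde\Psi_\emptyset\Psi_\emptyset=1$. On $\R\times l_\pm$ it is $\tilde\Psi_{\{1\}}\Psi_{\{1\}}=1$, by two Gaussian integrals. Other variances follow by rescaling, which proves the normalization used in Section~III\,A.

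At equal energies write $f_j=q_j\Psi$ and $g_j=\tilde\Psi\tilde q_j$, with polynomial rows $q_j$ and columns $\tilde q_j$. Equation~\eqref{CD} gives $P=E\Lambda-B-i\sum_{j<n}\tilde q_jq_j$. The identity $Z_{j+1}=\tilde\Psi\Psi$ holds for all contours, so
\[
(j+1)\,\tilde q_{j+1}q_j+\tilde q_jq_{j+1}=1.
\]
Thus the $2\times2$ matrix with columns $(j+1)\tilde q_{j+1},\tilde q_j$ is inverse to the one with rows $q_j,q_{j+1}$. In particular $q_j\tilde q_j=0$, and $\tr P=E$.

For the $N\times N$ identity the integral factorizes. Then $P$ is a sum of $N$ tensor products, each made of the one-site $P$ and $N-1$ unit matrices of size two. Its trace is $2^{N-1}NE$.

\section{Distinct spectral radii in a band}

The idea of encoding a sequence of decorations of a path in a spectral radius goes back to Shearer \cite{Shearer}. Let $W\geq2$ and $m=\lfloor(N-6)/2W\rfloor$. The case $m=0$ is trivial, so assume $m\ge1$. Put $a_j=6+(2j-1)W$ for $1\le j\le m$. Let $S$ consist of the sites $1,\dots,6$, all the sites $a_j$ and $a_j+W$, and any subset of the optional sites $a_j+1$. There are $2^m$ such sets, and we show that $\vartheta=\vartheta_S$ determines $S$.

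The graph on $S$ is a head $\{1,\dots,6\}$ with a path attached at site $6$. An optional site is adjacent to $a_j$ and $a_j+W$ only. The head has at least nine edges, so $\vartheta\geq3$. The graph is connected, so $\vartheta$ exceeds the spectral radius of every proper principal submatrix of $F_S$.

Let $s_j$ be the diagonal entry at $a_j$ of $(\vartheta-F_{S\cap[a_j,N]})^{-1}$, and put $s_{m+1}=0$. With $h=1/(\vartheta-s_{j+1})$, Schur complements give $s_j=1/(\vartheta-\Sigma_j)$, where
\[
\Sigma_j=h\quad\text{if }a_j+1\notin S,\qquad
\Sigma_j=\frac{1+(\vartheta+2)h}{\vartheta-h}\quad\text{if }a_j+1\in S.
\]
Suppose $0\le s_{j+1}\le2/\vartheta$. Then $1/\vartheta\le h\le\vartheta/(\vartheta^2-2)$. For $\vartheta\geq3$ this implies $h<2/\vartheta$, $h\le3/7$ and $(\vartheta+2)h\le15/7$. So $\Sigma_j<2/\vartheta$ in the first case, and $2/\vartheta<\Sigma_j\le11/9$ in the second. In both cases $\Sigma_j<\vartheta/2$, so $0<s_j\le2/\vartheta$. By downward induction these bounds hold for every $j$.

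Consequently $\vartheta$ and $s_j$ determine whether $a_j+1\in S$. They also determine $s_{j+1}$, because both expressions for $\Sigma_j$ are strictly increasing in $h$. Finally, $\det(\vartheta-F_S)=0$ is equivalent to
\[
s_1\,\big[(\vartheta-F_{\{1,\dots,6\}})^{-1}\big]_{66}=1.
\]
So $\vartheta$ determines $s_1$, and hence all of $S$.

\end{document}
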